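# Linear–Quadratic Mean Field Games under Erroneous Initial Information: A Short Proof of Error Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-horizon linear–quadratic mean field game in which each agent builds its feedback from an erroneous value of the initial mean field. Jin, Ren, Yao and Zhang proved that, if the mean-field Riccati equation is solvable on the whole horizon, the resulting deviations are explicit linear functions of the private error $E_i$ and the average error $\bar E$. We give a shorter and more elementary proof of the full theorem, under the same solvability condition and for integrable initial states and errors. The product rule shows that every agent tracks its own prediction of the mean field. The gap between the actual mean field and the average prediction therefore solves a homogeneous linear equation. The proof needs no maximum principle, backward stochastic equation or prior verification of the correct-information equilibrium. It also evaluates the mean-field sensitivity matrix, originally defined by an integral, as the difference of two fundamental matrices.

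## 1 Introduction

Mean field games (MFGs) describe a large population of strategic agents through aggregates to which each agent responds [6, 7]. In the linear–quadratic (LQ) case, an agent can predict these aggregates from their initial value by means of Riccati equations [8, 9]. When agents start from different wrong values, they act on different predictions, and the aggregate they produce need not agree with any of them.

This paper concerns the main theorem of Jin, Ren, Yao and Zhang [1, Theorem 3.4]. Agent $\mathcal A_i$ uses $z_0+E_i$ in place of the true initial mean $z_0$. The theorem expresses the deviations of the predictions, feedbacks, actual mean field and individual states as linear functions of $E_i$ and the population average $\bar E$. The covariance, cost and identification results for initial errors in [1] rest on it.

The proof in [1, Sections S3.1–S3.3] starts from the stochastic maximum principle. It averages an adjoint backward stochastic equation to identify the feedback offset and checks that the correct-information population is mean-field consistent. It then couples that population with the erroneous one and solves two forced linear equations. The treatment in [2] also starts from the maximum principle. It introduces the average prediction, and computes the offset and mean-field sensitivities by two nested integrals. The major–minor extension [3] uses the fundamental matrix of an enlarged block system. Models with several populations are studied in [4, 5].

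We change the point of comparison. The actual mean field is compared with the *average prediction*, and the forcing term then disappears. This has three effects.

- The proof reduces to linear ordinary differential equations and one expectation. Consistency of the correct-information benchmark is no longer an input. It is the zero-error case of the result.
- The mean-field sensitivity takes the closed form $M^z=\Phi^1-\Phi^z$. Both [1] and [2] leave this matrix as an integral.
- The same comparison gives the finite-population formula of [1] and, in the noiseless case, an integral-free form of its observation kernel.

Two ingredients are not new. The offset identity in Lemma 3.3 is [1, Remark 2.1], a form of the familiar two-Riccati decoupling (see [8–10]). We prove it by direct differentiation. The last step of our proof, which centers an individual state at the mean field, follows [1]. Such centering is standard in mean-field LQ control [10].

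Section 2 fixes the model. Section 3 states and proves the theorem. Section 4 records the two consequences, and Section 5 concludes.

## 2 Problem formulation and benchmark

We keep the model of [1] and most of its notation. Time arguments are omitted where no confusion can arise.

### 2.1 Dynamics and costs

For $1\le i\le N$, the state $x^i\in\mathbb R^n$ and control $u^i\in\mathbb R^d$ of $\mathcal A_i$ satisfy

$$
dx^i_t=\big(Ax^i_t+Bu^i_t+Cx^{(N)}_t+F\bar u^{(N)}_t\big)dt+D\,dW^i_t,\qquad 0\le t\le T. \tag{1}
$$

Here $x^{(N)}$ and $\bar u^{(N)}$ are the empirical means of the states and controls, and the $W^i$ are independent standard Brownian motions. With $\|y\|_M^2=y^\top My$, the cost is

$$
\begin{aligned}
J_i=\tfrac12\mathbb E\Big[&\int_0^T\big(\|x^i_t-s\|^2_{Q_I}+\|u^i_t\|_R^2+\|x^i_t-\Gamma x^{(N)}_t-\eta\|_Q^2\big)dt\\
&+\|x^i_T-\bar s\|^2_{\bar Q_I}+\|x^i_T-\bar\Gamma x^{(N)}_T-\bar\eta\|^2_{\bar Q}\Big].
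\end{aligned} \tag{2}
$$

The coefficients are constant. The weights $Q_I,Q,\bar Q_I,\bar Q$ are symmetric positive semidefinite, and $R$ is symmetric positive definite. Put

$$
\begin{gathered}
K=R^{-1}B^\top,\qquad \nu=Q_Is+Q\eta,\qquad \bar\nu=\bar Q_I\bar s+\bar Q\bar\eta,\\
\mathcal Q=Q_I+Q-Q\Gamma,\qquad \bar{\mathcal Q}=\bar Q_I+\bar Q-\bar Q\bar\Gamma .
\end{gathered}
$$

In the limiting model, deterministic paths $(z,\bar u)$ take the place of the empirical means.

### 2.2 Predictions and correct-information benchmark

All agents use the same coefficients $P^1,P^0,\mathcal G$, defined by

$$
-\dot P^1=P^1A+A^\top P^1-P^1BKP^1+Q_I+Q,\qquad P^1_T=\bar Q_I+\bar Q, \tag{3}
$$

$$
-\dot P^0=P^0(A+C)+A^\top P^0-P^0(B+F)KP^0+\mathcal Q,\qquad P^0_T=\bar{\mathcal Q}, \tag{4}
$$

$$
-\dot{\mathcal G}=\big(A^\top-P^0(B+F)K\big)\mathcal G-\nu,\qquad \mathcal G_T=-\bar\nu. \tag{5}
$$

*Standing LQ conditions.* As in [1], equations (3) and (4) are assumed to have $C^1$ solutions on $[0,T]$. For (3) this is automatic, and $P^1$ is symmetric.

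From a value for the initial mean field, an agent computes a prediction $(z,\bar u)$, an offset $g$ and a feedback $\varphi$:

$$
\dot z=(A+C)z+(B+F)\bar u,\qquad \bar u=-K(P^0z+\mathcal G), \tag{6}
$$

$$
-\dot g=(A^\top-P^1BK)g+(P^1C-Q\Gamma)z+P^1F\bar u-\nu,\qquad g_T=-\bar Q\bar\Gamma z_T-\bar\nu, \tag{7}
$$

$$
\varphi(t,x)=-K(P^1_tx+g_t). \tag{8}
$$

These are the defining equations (11)–(14) of [1]. Equations (5), (6) and (7) are linear when solved in this order, so each has a unique solution. We call $(z,\bar u,g,\varphi)$ a *plan*.

Let $X_0$ be the initial state of a generic agent, and let $z_0=\mathbb E[X_0]$. The plan started from $z_0$ is the *correct-information benchmark* $(z^c,\bar u^c,g^c,\varphi^c)$.

Agents use (8) because it is the best response to $(z,\bar u)$. The theorem does not assert this fact and our proof does not use it. Its standard verification is recalled in the Supplementary Material.

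## 3 Error propagation under heterogeneous initial information

This section determines how the initial errors move the system away from the benchmark. We first rewrite each feedback as a tracking law and then read off the deviations.

**Assumption 3.1.** The generic initial state $X_0$ and the generic error $E$ are integrable, and $W$ is a standard Brownian motion.

Write $\bar E=\mathbb E[E]$. Assumption 3.1 of [1] also requires second moments and independence, so it implies ours.

### 3.1 Decentralized response in tracking form

For $e\in\mathbb R^n$, let $(z^e,\bar u^e,g^e,\varphi^e)$ be the plan started from $z_0+e$.

**Assumption 3.2.** Agent $\mathcal A_i$ has a deterministic realized error $E_i$ and applies the feedback $\varphi^{E_i}$ throughout $[0,T]$.

This combines Assumptions 3.2 and 3.3 of [1]. We shorten the superscript $E_i$ to $i$.

**Lemma 3.3.** *Under the standing LQ conditions, every plan satisfies*

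$$
g=(P^0-P^1)z+\mathcal G,\qquad \varphi(t,x)=\bar u_t-KP^1_t(x-z_t). \tag{9}
$$

**Proof.** Set $p=P^0z+\mathcal G$ and $q=P^1z+g$. The product rule and (3)–(7) give

$$
\begin{aligned}
-\dot p&=A^\top p+\mathcal Qz-\nu-P^0(B+F)(\bar u+Kp),\\
-\dot q&=A^\top q+\mathcal Qz-\nu-P^1B(\bar u+Kq),
\end{aligned}
$$

with $p_T=q_T=\bar{\mathcal Q}z_T-\bar\nu$. Since $\bar u=-Kp$, the difference $w=q-p$ solves $-\dot w=(A^\top-P^1BK)w$ with $w_T=0$. Hence $q=p$, which is the first identity. Substituting it into (8) gives the second. $\square$

Thus an agent applies its predicted mean control and corrects for its distance from its predicted mean state. The gain $KP^1$ is the same for all agents.

### 3.2 Linear propagation of the errors

The actual population is described by

$$
\begin{gathered}
dX^A_t=\big(AX^A_t+B\varphi^E(t,X^A_t)+Cz^A_t+F\bar u^A_t\big)dt+D\,dW_t,\qquad X^A_0=X_0,\\
z^A_t=\mathbb E[X^A_t],\qquad \bar u^A_t=\mathbb E[\varphi^E(t,X^A_t)].
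\end{gathered} \tag{10}
$$

A solution is a continuous process that satisfies (10) in integral form and has $\sup_t\mathbb E|X^A_t|<\infty$. Remark 3.5 shows that there is exactly one.

The actual and benchmark states of $\mathcal A_i$ share their initial value and their noise. For $k\in\{A,c\}$,

$$
dx^{i,k}_t=\big(Ax^{i,k}_t+Bu^{i,k}_t+Cz^k_t+F\bar u^k_t\big)dt+D\,dW^i_t,\qquad x^{i,k}_0=x^i_0, \tag{11}
$$

where $u^{i,A}_t=\varphi^i(t,x^{i,A}_t)$ and $u^{i,c}_t=\varphi^c(t,x^{i,c}_t)$. The deviations from the benchmark are

$$
\begin{gathered}
\delta z^i=z^i-z^c,\qquad \delta\bar u^i=\bar u^i-\bar u^c,\qquad \delta g^i=g^i-g^c,\\
\delta z^A=z^A-z^c,\qquad \delta\bar u^A=\bar u^A-\bar u^c,\qquad
\delta x^i=x^{i,A}-x^{i,c},\qquad \delta u^i=u^{i,A}-u^{i,c}.
\end{gathered}
$$

Following [1], let $\Phi^1,\Phi^z,\Phi^x$ equal $I_n$ at $t=0$ and solve

$$
\begin{aligned}
\dot\Phi^1&=\big(A+C-(B+F)KP^0\big)\Phi^1,\\
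\dot\Phi^z&=\big(A+C-(B+F)KP^1\big)\Phi^z,\\
\dot\Phi^x&=(A-BKP^1)\Phi^x,
\end{aligned} \tag{12}
$$

and define

$$
\begin{aligned}
M^g_t&=(P^0_t-P^1_t)\Phi^1_t,&
M^z_t&=-\Phi^z_t\int_0^t(\Phi^z_\tau)^{-1}(B+F)KM^g_\tau\,d\tau,\\
M^{x,1}_t&=-\Phi^x_t\int_0^t(\Phi^x_\tau)^{-1}BKM^g_\tau\,d\tau,\quad&
M^{x,2}_t&=M^z_t-M^{x,1}_t .
\end{aligned} \tag{13}
$$

**Theorem 3.4.** *Suppose that the standing LQ conditions and Assumptions 3.1 and 3.2 hold. Then, on $[0,T]$,*

$$
\delta z^i=\Phi^1E_i,\qquad \delta\bar u^i=-KP^0\Phi^1E_i,\qquad \delta g^i=M^gE_i, \tag{14}
$$

$$
\delta z^A=M^z\bar E,\qquad \delta\bar u^A=-K(P^1M^z+M^g)\bar E, \tag{15}
$$

*and, almost surely,*

$$
\delta x^i=M^{x,1}E_i+M^{x,2}\bar E,\qquad \delta u^i=-K(P^1\delta x^i+M^gE_i). \tag{16}
$$

*In addition,*

$$
M^z=\Phi^1-\Phi^z. \tag{17}
$$

Formulas (14)–(16) are all the assertions of [1, Theorem 3.4]. The block-matrix form given there restates them with $E_i$ and $\bar E$ stacked in one vector.

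**Proof.** *Predictions.* By (6) and (12), $z^e-z^c=\Phi^1e$ for every $e$. Then (6) gives $\bar u^e-\bar u^c=-KP^0\Phi^1e$, and (9) gives $g^e-g^c=M^ge$. This proves (14). By (8),

$$
\varphi^e(t,x)-\varphi^c(t,x')=-K\big(P^1_t(x-x')+M^g_te\big). \tag{18}
$$

*Actual mean field.* By (18), $\varphi^e(t,x)$ is affine in $(e,x)$. Taking expectations in (10) therefore gives

$$
\dot z^A=(A+C)z^A+(B+F)\bar u^A,\qquad \bar u^A_t=\varphi^{\bar E}(t,z^A_t). \tag{19}
$$

The average prediction $(z^{\bar E},\bar u^{\bar E})$ obeys the same differential equation, and (9) gives $\bar u^A-\bar u^{\bar E}=-KP^1(z^A-z^{\bar E})$. So $z^A-z^{\bar E}$ solves the homogeneous equation of $\Phi^z$, with initial value $-\bar E$. Hence

$$
z^A=z^{\bar E}-\Phi^z\bar E=z^c+(\Phi^1-\Phi^z)\bar E. \tag{20}
$$

By (12), $\frac{d}{dt}\big[(\Phi^z)^{-1}\Phi^1\big]=-(\Phi^z)^{-1}(B+F)KM^g$. Integrating gives (17), and with it the formula for $\delta z^A$. Since $\bar u^c_t=\varphi^c(t,z^c_t)$ by (9), the formula for $\delta\bar u^A$ is (18) at $(e,x,x')=(\bar E,z^A_t,z^c_t)$.

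*Individual state.* The formula for $\delta u^i$ is (18) at $(E_i,x^{i,A}_t,x^{i,c}_t)$. Put $r=\delta x^i-\delta z^A$. On combining (11), (19) and (6), the noise and the terms in $C$ and $F$ cancel:

$$
\dot r=Ar+B(\delta u^i-\delta\bar u^A)=(A-BKP^1)r-BKM^g(E_i-\bar E),\qquad r_0=0 .
$$

Variation of constants gives $r=M^{x,1}(E_i-\bar E)$. Adding $\delta z^A=M^z\bar E$ proves (16). $\square$

Formula (20) explains the two terms of $M^z$. On average, the population tracks a prediction that is displaced from the benchmark by $\Phi^1\bar E$. It starts at an offset $-\bar E$ from that prediction, and the tracking loop carries this offset to $-\Phi^z\bar E$.

**Remark 3.5 (well-posedness and consistency).** Equations (19) and (20) determine the aggregates of any solution of (10). Given the aggregates, the state equation is a pathwise linear integral equation, so the solution is unique.

For existence, define $z^A$ by (20) and put $\bar u^A_t=\varphi^{\bar E}(t,z^A_t)$. Then (19) holds by (6), (9) and (12). Solve the state equation with these aggregates. Gronwall's inequality gives the required integrability. The difference $m=\mathbb E[X^A]-z^A$ solves $\dot m=(A-BKP^1)m$ with $m_0=0$. Thus $\mathbb E[X^A]=z^A$, and $\mathbb E[\varphi^E(t,X^A_t)]=\bar u^A_t$ because the feedback is affine.

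For $E=0$, formula (15) reads $(z^A,\bar u^A)=(z^c,\bar u^c)$. This is the mean-field consistency of the benchmark.

**Remark 3.6 (comparison of the proofs).** The table lists what each argument uses.

| Step | Proof in [1] | Proof above |
|---|---|---|
| Offset identity | Stochastic adjoint equation, its affine solution, and averaging over a self-consistent population | Product rule on the defining equations |
| Benchmark consistency | Required; checked through the offset identity and unique solvability of a forward–backward system | Not required; follows from the case $E=0$ |
| Actual mean field | Coupling with a second generic process, then a forced equation | A homogeneous equation, with solution (20) |
| Individual state | Centering and variation of constants | The same |

## 4 Finite populations and deterministic error identification

This section applies the comparison with the average prediction to two further formulas of [1]. The standing LQ conditions and Assumptions 3.1 and 3.2 remain in force.

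### 4.1 Finite-population aggregate

Let agent $j$ use $\varphi^{E_j}$ in (1), where the errors may now be random. Write $E^{(N)}$ and $W^{(N)}$ for the empirical means of the errors and the Brownian motions. The next statement is [1, Proposition 3.6] with $M^z$ evaluated.

**Proposition 4.1.** *For $t\in[0,T]$,*

$$
x^{(N)}_t-z^A_t=\Phi^z_t(x^{(N)}_0-z_0)+(\Phi^1_t-\Phi^z_t)(E^{(N)}-\bar E)+\Phi^z_t\int_0^t(\Phi^z_\tau)^{-1}D\,dW^{(N)}_\tau . \tag{21}
$$

*If the triples $(x^j_0,E_j,W^j)$ are i.i.d. copies of $(X_0,E,W)$ and $X_0,E\in L^2$, then $\sup_t\mathbb E|x^{(N)}_t-z^A_t|^2\le C_T/N$, with $C_T$ independent of $N$.*

**Proof.** Since the feedback is affine, $\bar u^{(N)}_t=\varphi^{E^{(N)}}(t,x^{(N)}_t)$. By (1), (6) and (9), the gap $y=x^{(N)}-z^{E^{(N)}}$ satisfies

$$
dy=\big(A+C-(B+F)KP^1\big)y\,dt+D\,dW^{(N)},\qquad y_0=x^{(N)}_0-z_0-E^{(N)} .
$$

Solving this equation and subtracting (20) gives (21). In the i.i.d. case, the right side of (21) is the average of $N$ independent centered vectors whose second moments are bounded uniformly in $t$. $\square$

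### 4.2 Information in the private trajectory

Let $D=0$. From its own trajectory and plan, $\mathcal A_i$ can compute the residual

$$
\mathcal R^i=\dot x^{i,A}-Ax^{i,A}-Bu^{i,A}-Cz^i-F\bar u^i .
$$

The observability Gramian of [1, Section 4] is built from the linear map $(E_i,\bar E)\mapsto\mathcal R^i$. This map has the following form.

**Proposition 4.2.** *If $D=0$, then*

$$
\mathcal R^i=(C-FKP^0)\Phi^1(\bar E-E_i)-(C-FKP^1)\Phi^z\bar E .
$$

**Proof.** By (11), $\mathcal R^i=C(z^A-z^i)+F(\bar u^A-\bar u^i)$. Split both differences at the average prediction. From (6), (9), (19) and (20),

$$
\begin{aligned}
z^{\bar E}-z^i&=\Phi^1(\bar E-E_i),\qquad& \bar u^{\bar E}-\bar u^i&=-KP^0(z^{\bar E}-z^i),\\
z^A-z^{\bar E}&=-\Phi^z\bar E,& \bar u^A-\bar u^{\bar E}&=-KP^1(z^A-z^{\bar E}).
\end{aligned}
$$

Adding the two contributions gives the result. $\square$

## 5 Conclusion

Under the Riccati solvability condition of [1], and for integrable initial states and errors, we obtained the full error-propagation theorem from the fact that all agents track their own predictions with a common gain. The actual mean field differs from the average prediction by the solution of a homogeneous equation. This removes the stochastic adjoint and the benchmark verification from the proof and gives $M^z=\Phi^1-\Phi^z$. The individual sensitivity $M^{x,1}$ keeps its integral form.

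## Supplementary Material

### S1 Optimality of the planned feedback

This is the classical completion of squares, also used in [1]. None of the results above depends on it.

Fix a plan, and replace the empirical means in (1) and (2) by $(z,\bar u)$. Let $u$ be an adapted square-integrable control, with state $x$ and a given square-integrable initial value. Put $V(t,x)=\frac12x^\top P^1_tx+g_t^\top x$.

By Itô's formula, the drift of $V(t,x_t)$ plus the running cost equals $\frac12\|u_t-\varphi(t,x_t)\|_R^2$ plus a deterministic function of $t$. Indeed, after the square is completed, the remaining quadratic terms in $x_t$ cancel by (3) and the linear terms cancel by (7). The terminal cost differs from $V(T,x_T)$ by a constant. Therefore

$$
J(u)=\kappa+\tfrac12\,\mathbb E\int_0^T\|u_t-\varphi(t,x_t)\|_R^2\,dt,
$$

where $\kappa$ does not depend on $u$. The feedback (8) attains the minimum.
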